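# Element-wise Best-of-Both-Worlds Regret from Aggregate Bandit Feedback on Every Combinatorial Decision Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects a feasible subset of a ground set, such as a matching or a spanning tree, and is told only its total loss. For paths in a directed acyclic graph, Ito et al. (2025) showed that one algorithm can combine $\tilde O(\sqrt T)$ adversarial regret with $O(\sum_e \log T/\Delta(e))$ stochastic regret, where every edge has its own gap. They left other combinatorial problems open. We prove such a guarantee for every decision set $\mathcal X\subseteq\{0,1\}^m$, with a polynomial-time algorithm that needs only a linear optimization oracle. If $\mathcal X$ has dimension $d$ and its members have at most $L$ elements, the adversarial regret is $\tilde O(\sqrt{dLT})$. The stochastic regret is $O(\log(2d)\sum_e \log T/\Delta(e))$ plus a gap-free logarithmic term, and the bound tolerates corruption. On matroids the gap-dependent term is optimal on each instance up to the factor $\log(2d)$. The proof replaces the Markov property of paths by an entropy inequality for perturbed leaders that holds on any decision set.

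## 1 Introduction

This paper concerns online combinatorial optimization with *aggregate bandit feedback*, also called full-bandit feedback. The loss of a decision is the sum of the losses of its elements, and the learner sees one noisy value of that sum. An assignment of workers to tasks, for example, may be judged only by the output of the whole team.

Losses are usually modeled as either stochastic or adversarial. A *best-of-both-worlds* (BOBW) algorithm has logarithmic regret in the first case and $\tilde O(\sqrt T)$ regret in the second, without being told which case holds (Bubeck and Slivkins, 2012). When the loss of every chosen element is observed, BOBW algorithms pay for each element according to its own gap (Ito, 2021).

Ito et al. (2025) obtained such bounds from aggregate feedback, for shortest paths and for MDPs with known transitions. Their loss estimator uses the fact that the past and the future of a trajectory are independent given the current state. Matchings and spanning trees have no such structure in general, and the authors list other combinatorial problems as an open direction.

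For those problems the available BOBW methods are general linear bandit algorithms. Their bounds either charge every dimension at the smallest gap or carry a factor $\log|\mathcal X|$, which can be of order $d$. The sharpest of them also maintain a weight for each of exponentially many decisions.

### 1.1 Contribution

We show that element-wise BOBW bounds require no structure in the decision set. Our main result, Theorem 1, bounds the regret by

$$\sum_{e\in B}\sqrt{\log(2d)\,\log T\cdot \mathbf E[\text{number of rounds in which the learner is wrong about } e]}\;+\;V,$$

where $V=d\sqrt{L\log(2d)}\,\log T$. Here $B$ is any set of coordinates that determines the others affinely, and the algorithm does not need to know it. Table 1 lists the consequences.

**Table 1.** Regret bounds up to constants. A checkmark under TC (time complexity) means a polynomial-time implementation, given a linear optimization oracle. $\Delta_{\min}$ is the smallest gap of a suboptimal decision, and $c^*$ is the asymptotic constant of Lattimore and Szepesvári (2017).

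| Algorithm | Decision sets | Stochastic | Adversarial | TC |
|---|---|---|---|---|
| Bubeck et al. (2012) | all | $\sqrt{dT\log\lvert\mathcal X\rvert}$ | $\sqrt{dT\log\lvert\mathcal X\rvert}$ | |
| Hazan and Karnin (2016), Ito et al. (2020) | all | $\tilde O(d\sqrt T)$ | $\tilde O(d\sqrt T)$ | ✓ |
| Dann et al. (2023), Ito et al. (2024) | all | $d\log\lvert\mathcal X\rvert\log T/\Delta_{\min}$ | $\sqrt{dT\log\lvert\mathcal X\rvert}$ | |
| Zhao and Tan (2026) | all | $c^*\log\lvert\mathcal X\rvert\log T$ + instance constant | $\sqrt{dT\log\lvert\mathcal X\rvert}$ | |
| Ito et al. (2025) | DAG paths | $\sum_{e\in B}\log T/\Delta(e)$ | $\sqrt{mLT\log T}$ | ✓ |
| **This paper** | all | $\log(2d)\sum_{e\in B}\log T/\Delta(e)+V$ | $\sqrt{dLT\log(2d)\log T}$ | ✓ |

For bipartite perfect matchings and unit-capacity flows, $\Delta(e)$ is the absolute reduced cost of $e$ in the linear program. For matroids it is half the cost of being wrong about $e$, and Theorem 2 gives the corresponding lower bound. The adversarial bound is optimal in the worst case up to logarithms (Cohen et al., 2017).

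As an illustration, consider choosing $m/2$ of $m$ items whose mean losses are equally spaced at distance $\Theta(1/m^2)$. The coefficient of $\log T$ is of order $m^4$ in the bound of Dann et al. and at least $m^3$ in that of Zhao and Tan. Ours is $O(m^2\log^2m)$, and $\Omega(m^2\log m)$ is necessary.

Some caveats apply.

- On DAGs we lose a factor $\log(2d)$ against Ito et al. (2025), and $V$ can exceed their gap-free term $m\log T$. The term $V$ is dominated once $1/\Delta(e)$ averages at least $\sqrt L$ over $B$.
- On general sets, our bound and that of Zhao and Tan are incomparable.
- We bound pseudo-regret for a known horizon.
- The constants and the degree of the polynomial running time are large.

Further related work is discussed in Appendix A.

## 2 Problem setup

### 2.1 Combinatorial decisions with aggregate feedback

Let $E$ be a set of $m$ elements. Let $\mathcal X\subseteq\{0,1\}^E$ contain at least two points, each with at most $L$ ones, and let $d\le m$ be the dimension of its affine hull. The learner has an oracle that maximizes any real linear function over $\mathcal X$. Running time counts oracle calls, real arithmetic and random draws.

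In round $t\in[T]$, the learner chooses a distribution on $\mathcal X$. The environment chooses $\ell_t\in\mathbb R^E$ with $\langle\ell_t,x\rangle\in[0,1]$ for all $x\in\mathcal X$. The learner then draws $x_t$ and observes $c_t\in[0,1]$, whose conditional mean is $\langle\ell_t,x_t\rangle$. For $x^*\in\mathcal X$ and $y\in\{0,1\}^E$, define

$$\mathrm{Reg}_T(x^*)=\mathbf E\sum_{t=1}^T\langle\ell_t,x_t-x^*\rangle,\qquad N_T(e;y)=\sum_{t=1}^T\mathbb I[x_t(e)\neq y(e)],$$

and $\mathrm{Reg}_T=\max_{x^*}\mathrm{Reg}_T(x^*)$.

A set $B\subseteq E$ is *identifying* if every point of the affine hull of $\mathcal X$ is determined by its coordinates in $B$. Every identifying set contains one of size $d$.

Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $\|\cdot\|$ is the operator norm. The symbols $\lesssim$ and $O(1)$ hide absolute constants only.

### 2.2 Regimes of environments

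In the *adversarial regime*, $\ell_t$ may depend on the past and on the learner's current distribution. In the *stochastic regime*, the $\ell_t$ are i.i.d. with mean $\ell^*$. If $x^*$ is the unique minimizer of $\ell^*$, put

$$\bar\Delta(e)=\min\{\langle\ell^*,x-x^*\rangle: x\in\mathcal X,\ x(e)\ne x^*(e)\}.$$

Elements that are constant on $\mathcal X$ are omitted from sums involving $\bar\Delta$.

**Definition 1 (self-bounding regime).** Let $B$ be identifying, $\Delta\in(0,\infty)^B$ and $C\ge0$. The environment is $(x^*,B,\Delta,C)$-self-bounding if

$$\mathrm{Reg}_T(x^*)\ge\sum_{e\in B}\Delta(e)\,\mathbf E N_T(e;x^*)-C.$$

This covers stochastic losses with total corruption of order $C$ (Zimmert and Seldin, 2021). For paths, taking $B$ to be the edges outside a tree directed toward the sink gives the regime of Ito et al. (2025).

## 3 Core idea: assigning credit without a Markov property

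### 3.1 Review of the approach for shortest paths

Building on Maiti et al. (2025), Ito et al. sample a path from a Markov chain. They estimate the loss of an edge by subtracting the importance-weighted feedback of its tail from that of the edge. With a log-barrier of weight $\alpha(e)$ on each edge, edge $e$ costs $\alpha(e)\log T$ once. In each round it costs a further amount proportional to $1/\alpha(e)$ and to the randomness in the decision to use $e$. Tuning each weight separately gives their bound.

We obtain this trade-off from a different potential and a different estimator.

### 3.2 A perturbed leader with an optimized shape

We assume $T\ge\max\{d,3\}$. For $T<d$, Theorem 1 below is trivial.

**Coordinates.** With polynomially many oracle calls one can find the affine hull of $\mathcal X$ and a 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008). That is, one finds affine coordinates in which

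$$\{0,\mathbf e_1,\dots,\mathbf e_d\}\subseteq\mathcal X\subseteq[-2,2]^d.$$

The algorithm and its analysis use these coordinates. Each original coordinate $x(e)$ is then an affine function of $x\in\mathbb R^d$, with gradient $b_e$. A set $B$ is identifying exactly when $(b_e)_{e\in B}$ spans $\mathbb R^d$. The loss is also affine. We write $\ell_t$ for its gradient, so that $|\ell_t|\le\sqrt d$.

**Weights.** Set

$$a=8+2\log d,\quad \Gamma=a\min\{L,d\},\quad \alpha_0=10^{10}\sqrt\Gamma,\quad \bar\alpha=\sqrt{\alpha_0^2+2aT},\quad K=6d^2T\bar\alpha .$$

Call $\alpha\in[\alpha_0,\bar\alpha]^E$ *admissible* if $\max_e\alpha(e)\le2d\min_e\alpha(e)$. For $r>0$, let

$$F_r=\{b_e:\alpha(e)\le r\}^\perp$$

be the space of directions that change no element of weight at most $r$. Let $\Pi_r$ be the orthogonal projector onto $F_r$, and define

$$D=\int_0^\infty\Pi_r\,dr,\qquad A=\operatorname{tr}D,\qquad \lambda=\lambda_{\min}(D).$$

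The spaces $F_r$ decrease with $r$, so $F_r$ is spanned by the eigenvectors of $D$ with eigenvalue above $r$. For identifying $B$ we have $\dim F_r\le\#\{e\in B:\alpha(e)>r\}$. Consequently,

$$A\le\sum_{e\in B}\alpha(e),\qquad D^{-1}=\int_0^\infty\frac{I-\Pi_r}{r^2}\,dr,\qquad \lambda\ge\alpha_0,\qquad \|D\|\le2d\lambda. \tag{1}$$

**Potential.** Let $z=\sigma g$, where $g\sim N(0,I_d)$ and, independently, $\Pr[\sigma>k]=k^{-a}$ for $k\ge1$. Let $h(y)=\max_{x\in\mathcal X}\langle y,x\rangle$. For invertible $M$, define

$$\Phi(\theta,M)=\mathbf E\,h(\theta+Mz),\qquad \psi(M)=-\frac12\int_0^\infty\log\det\big(K^{-2}MM^\top|_{F_r}\big)\,dr,$$

$$\Psi(\theta)=\inf_M\{\Phi(\theta,M)+\psi(M)\}.$$

Here $W|_F$ is the quadratic form $W$ in an orthonormal basis of $F$, and an empty determinant equals 1.

Fix an orthonormal eigenbasis of $D$, ordered by decreasing eigenvalue. Call $M$ *adapted* if it is lower triangular with positive diagonal in this basis. The objective depends only on $MM^\top$, so the infimum may be taken over adapted matrices. On these, $\psi(M)=\sum_iD_{ii}\log(K/M_{ii})$, and the problem is convex. For adapted $M$ and $W\succ0$, block triangularity gives

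$$MF_r^\perp\subseteq F_r^\perp,\qquad \psi(MW^{1/2})=\psi(M)-\frac12\int_0^\infty\log\det(W|_{F_r})\,dr. \tag{2}$$

In the rest of this section, $\alpha$ is admissible and $M$ is adapted. The *perturbed leader* $x$ is the almost surely unique maximizer of $\langle\theta+Mz,\cdot\rangle$ over $\mathcal X$.

**Lemma 1.** Let $|\theta|\le6dT^2$ and $\varepsilon\in(0,1)$. In time $\mathrm{poly}(m,T,1/\varepsilon)$ one can compute an adapted $M$ with $\|M\|\le T^{O(1)}$ such that, with probability at least $1-\varepsilon$,

$$\Phi(\theta,M)+\psi(M)\le\Psi(\theta)+\varepsilon,\qquad \big\|\mathbf E[zx^\top]M-D\big\|\le\varepsilon. \tag{3}$$

If (3) holds, then $\|M^{-1}\|\le2\sqrt d$.

### 3.3 The loss estimator and its second moment

By (3), playing $x$ and multiplying the feedback by $MD^{-1}z$ gives an almost unbiased estimate of the loss. This estimate is noisy in every direction, even when $x$ is nearly deterministic. The mean feedback depends on $z$ only through $x$, so we may replace $z$ by

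$$Y=\mathbf E[z\mid x,\sigma].$$

The next lemma takes the place of the Markov property. It says that randomness in elements of large weight adds no noise in the directions of small weight.

**Lemma 2.** Suppose that the span of $(b_e)_{e\in J}$ contains $F_r^\perp$. Then, conditionally on any value of $\sigma$,

$$\mathbf E\,|(I-\Pi_r)Y|^2\le2\sigma^2\sum_{e\in J}H(x(e)),$$

where $H$ is Shannon entropy.

*Proof.* For a standard Gaussian $g$ and an event $\mathcal E$, Jensen's inequality gives $\exp\langle v,\mathbf E[g\mid\mathcal E]\rangle\le\exp(|v|^2/2)/\Pr[\mathcal E]$. Taking $v=\mathbf E[g\mid\mathcal E]$ gives the standard bound

$$|\mathbf E[g\mid\mathcal E]|^2\le2\log(1/\Pr[\mathcal E]). \tag{4}$$

Split $g$ into the independent parts $g'=\Pi_rg$ and $g''=g-g'$. Let $\xi$ be the coset $x+F_r$. By (2), the function $\langle Mg'',\cdot\rangle$ is constant on $\xi$. Thus $x$ is the unique maximizer of $\langle\theta+\sigma Mg',\cdot\rangle$ on $\mathcal X\cap\xi$, and so it is a function of $(g',\xi)$. By Jensen's inequality and (4),

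$$\mathbf E\big|\mathbf E[g''\mid x]\big|^2\le\mathbf E\big|\mathbf E[g''\mid g',\xi]\big|^2\le2H(\xi\mid g')\le2H(\xi).$$

Finally, $(x(e))_{e\in J}$ determines $\xi$, and entropy is subadditive. ∎

A rare event of probability $v$ has entropy about $v\log(1/v)$. With a Gaussian perturbation, this would cost an extra $\log T$ in the stochastic regime. The heavy tail of $\sigma$ reduces that cost to $\log(2d)$. To state this, let $\rho\in(0,1]$ and $w\in\mathbb R^E$ satisfy

$$\max_{y\in\mathcal X}\Pr[x=y]\ge1-\rho,\qquad w(e)\ge\max\Big\{\min_{i\in\{0,1\}}\Pr[x(e)=i],\ \frac\rho{d^2}\Big\}. \tag{5}$$

Define

$$s=\max\Big\{1,\frac{\rho^{-1/a}}{50}\Big\},\qquad Z=\int_0^\infty\frac1{r^2}\min\Big\{\sum_{e\in J}w(e):\operatorname{span}(b_e)_{e\in J}\supseteq F_r^\perp\Big\}\,dr. \tag{6}$$

The choice $J=\{e:\alpha(e)\le r\}$ shows that $Z\le\sum_ew(e)/\alpha(e)$. This is the per-round cost described in Section 3.1.

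**Lemma 3.** Under (5),

$$\mathbf E[Y^\top D^{-1}Y]\lesssim as^2Z,\qquad \mathbf E|Y|^{a/2}\le3\rho\,(600s\sqrt\Gamma)^{a/2}.$$

The factor $s^2$ cancels against the curvature of the potential.

**Lemma 4.** Assume (3) and (5). Let $|u|\le s/2$ and $M'=M(I-uu^\top/s^2)^{1/2}$. Then

$$\Phi(\theta+Mu,M')+\psi(M')\le\Phi(\theta,M)+\psi(M)+\langle\mathbf Ex,Mu\rangle+\frac{8\,u^\top Du}{s^2}.$$

Lemmas 1, 3 and 4 are proved in Appendix C.

## 4 Algorithm and regret bounds

### 4.1 Algorithm

The algorithm does not compute $Y$. It samples a list of decisions and solves for a bounded, exactly unbiased estimator of small second moment on that list. The vector $Y$ serves in the analysis to show that a good solution exists.

Let $\varepsilon=T^{-C_1}$ and $n=(mT)^{C_2}$, where $C_1$ and then $C_2$ are sufficiently large absolute integers. A subscript $t$ on $D,A,\lambda,\psi,\Psi$ refers to the weights $\alpha_t$. To *halt* means to play a fixed decision in all remaining rounds.

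**Algorithm 1.** Set $\theta_1=0$ and $\alpha_1\equiv\alpha_0$. For $t=1,\dots,T$:

1. Halt if $|\theta_t|>6dT^2$. Otherwise compute $M_t$ from $(\theta_t,\alpha_t)$ by Lemma 1.
2. Draw independent perturbed leaders $x^1,\dots,x^n$, with empirical distribution $\hat\mu_t$. Put
$$\rho_t=\min\Big\{1,\ 1-\max_y\hat\mu_t(y)+\frac1T\Big\},\qquad \hat v_t(e)=\min_{i\in\{0,1\}}\hat\mu_t(x(e)=i),$$
$$w_t(e)=\hat v_t(e)+\frac{\rho_t}{d^2},\qquad \gamma_t=\frac{\rho_t}{d^2\lambda_t},\qquad s_t=\max\Big\{1,\frac{\rho_t^{-1/a}}{50}\Big\}.$$
3. Give each sample probability $p_j=(1-\gamma_t)/n$. Append $0,\mathbf e_1,\dots,\mathbf e_d$ to the list, each with probability $p_j=\gamma_t/(d+1)$.
4. Approximately solve the following program over $u_j\in\mathbb R^d$, and halt if no feasible point is found:
$$\min\ \sum_jp_j\,u_j^\top D_tu_j\quad\text{s.t.}\quad\sum_jp_ju_j=0,\quad\sum_jp_ju_j(x^j)^\top=M_t^{-1},\quad|u_j|\le\frac{s_t}2. \tag{7}$$
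5. Draw $j_t\sim p$, play $x_t=x^{j_t}$ and observe $c_t$. Set
$$\hat\ell_t=c_tM_tu_{j_t},\qquad\theta_{t+1}=\theta_t-\hat\ell_t,\qquad\alpha_{t+1}(e)^2=\alpha_t(e)^2+\frac{a\,w_t(e)}{\log T}.$$

Step 4 needs only the following accuracy. Whenever the tighter program with $|u_j|\le s_t/4$ is feasible, the solver returns a feasible point of (7) with value at most the tighter optimum plus $\varepsilon$. The ellipsoid method, run in the affine space defined by the equalities, does this in polynomial time.

Since $\rho_t/d^2\le w_t(e)\le2\rho_t$, the weights are always admissible.

### 4.2 Regret bounds

**Theorem 1.** For every $\mathcal X\subseteq\{0,1\}^E$ and $T\ge3$, Algorithm 1 runs in time $\mathrm{poly}(m,T)$. In every environment, for every identifying $B$ and every $y\in\{0,1\}^E$,

$$\mathrm{Reg}_T\lesssim\sum_{e\in B}\sqrt{\log(2d)\,\log T\cdot\mathbf EN_T(e;y)}+V,\qquad V=d\sqrt{L\log(2d)}\,\log T.$$

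**Corollary 1.** In the adversarial regime, $\mathrm{Reg}_T\lesssim\sqrt{dLT\log(2d)\log T}$. Simultaneously, in every $(x^*,B,\Delta,C)$-self-bounding environment,

$$\mathrm{Reg}_T(x^*)\lesssim U+\sqrt{UC}+V,\qquad U=\log(2d)\sum_{e\in B}\frac{\log T}{\Delta(e)}.$$

**Corollary 2.** In the stochastic regime with a unique optimum, Corollary 1 applies with $C=0$ and the following gaps.

- (a) For any $\mathcal X$, take $\Delta=\bar\Delta/(2L)$ on any identifying set of nonconstant elements.
- (b) For the bases of a matroid, take $\Delta=\bar\Delta/2$ on any such set.
- (c) Suppose $\mathrm{conv}(\mathcal X)=\{x\in[0,1]^E:\mathsf Ax=\mathsf b\}$, and some optimal basis of this linear program has nonzero reduced costs on all nonbasic variables. Take $B$ to be those variables and $\Delta$ their absolute reduced costs.

Case (c) includes bipartite perfect matchings and unit-capacity flows. For DAG paths it gives the gaps used by Ito et al. (2025).

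### 4.3 Lower bound for matroids

**Theorem 2.** Let $\mathcal X$ be the bases of a matroid. Let the feedback be Bernoulli with mean $\langle\ell^*,x\rangle\in[3/8,5/8]$ for all $x$, and let the optimum be unique. Any algorithm with regret $O(T^{3/4})$ on each fixed Bernoulli instance satisfies

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\gtrsim\sum_e\frac1{\bar\Delta(e)}.$$

Under the usual scaling $\ell^*\in[0,1/L]^E$, single exchanges show that $\bar\Delta(e)\le1/L$, so $V\lesssim U$. Algorithm 1 is then optimal on each such instance up to a factor $O(\log(2d))$.

Theorem 1 and Corollary 1 are proved in Appendix D. Corollary 2 and Theorem 2 are proved in Appendix E.

## 5 Conclusion

Aggregate feedback supports element-wise BOBW regret on every combinatorial decision set, in polynomial time whenever the offline problem is tractable. We do not know whether the factor $\log(2d)$, or the factor $\sqrt L$ in $V$, can be removed. Other open directions are a practical implementation and decisions whose elements are triggered at random, as in stochastic shortest path problems.

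## Appendix A. Additional related work

**Combinatorial and linear bandits.** Element-wise gaps are standard under semi-bandit feedback (Kveton et al., 2014, 2015). BOBW algorithms for that feedback include those of Wei and Luo (2018), Ito (2021) and Chen and Honda (2026). With aggregate feedback, Maiti et al. (2025) and Bacchiocchi et al. (2026) give efficient adversarial algorithms for paths and for subsets of fixed size. Wei (2026) obtains $\sqrt T$ adversarial regret with a perturbed leader on general action sets. BOBW bounds that avoid $|\mathcal X|$ include $d^3\log T/\Delta_{\min}$ (Ito and Takemura, 2023) and $d^2\log T/\Delta_{\min}$ (Dann et al., 2023).

**Techniques.** We use several ideas from earlier work.

- The smoothed-potential view of perturbed leaders follows Abernethy et al. (2014).
- Estimating a loss from a locally shaped perturbation goes back to Abernethy et al. (2008). Log-determinant regularizers appear in Zimmert and Lattimore (2022).
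- Bounding a selected Gaussian mean by entropy is familiar from Russo and Zou (2016).
- Heavy tails and rare large exploration steps were used for BOBW guarantees by Honda et al. (2023) and Ito and Takemura (2023).
- Choosing an estimator by a convex program follows Lattimore and Szepesvári (2020).
- The weight update and the self-bounding step follow Wei and Luo (2018), Zimmert and Seldin (2021) and Ito et al. (2025).

The new ingredients are the determinant penalty over nested subspaces, its link to the entropies of individual elements in Lemma 2, and the analysis of the scale mixture.

## Appendix B. Auxiliary lemmas

For a convex Lipschitz function $f$, Gaussian integration by parts gives

$$\mathsf H_\sigma(v):=\nabla_v^2\,\mathbf Ef(v+\sigma g)=\sigma^{-1}\mathbf E[\nabla f(v+\sigma g)g^\top],$$

where $\sigma$ is held fixed. This matrix is symmetric and positive semidefinite. We also use that the Gaussian expectation of a convex function increases with the covariance.

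**Lemma 5.** If $f$ is convex and Lipschitz and $|u|\le1/2$, then

$$\mathbf Ef\big(u+(I-uu^\top)^{1/2}g\big)\le\mathbf Ef(g)+\langle\mathbf E\nabla f(g),u\rangle+3u^\top\mathsf H_1(0)u.$$

*Proof.* Integrating out the directions orthogonal to $u$ reduces the claim to dimension one. The claim is unchanged when an affine function is added to $f$, so assume $f\ge0=f(0)$. Put $\mathsf H=\mathbf E[gf'(g)]$. Convexity gives $\mathbf Ef(g)\le\mathsf H$. Integration by parts gives $\mathbf E[g^2f(g)]=\mathbf Ef(g)+\mathsf H\le2\mathsf H$.

Let $R(y)$ be the density of $N(u,1-u^2)$ relative to $N(0,1)$, and let $\omega=uy-u^2y^2/2\le1/2$. Then

$$\log R(y)=-\tfrac12\log(1-u^2)+\frac{\omega-u^2/2}{1-u^2}\le\frac\omega{1-u^2}.$$

Hence $R(y)\le\mathrm e^\omega+2u^2$. For $\omega\le0$ this is immediate. For $\omega>0$, the mean value theorem bounds the excess by $\frac23\mathrm e^{2/3}u^2$.

Also $\mathrm e^\omega\le1+uy+u^2y^2/2$. This follows from $\omega\le\log(1+uy)$ when $uy\ge0$, and from $\omega\le uy$ otherwise. Multiply the resulting bound on $R$ by $f\ge0$, take expectations, and use $\mathbf E[gf(g)]=\mathbf Ef'(g)$. ∎

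For the next lemma, assume (5) and choose $x^\circ\in\mathcal X$ with $\Pr[x\ne x^\circ]\le\rho$. Let $\mathcal K$ be the closed convex set of values of $z$ for which $x^\circ$ is a maximizer. Write

$$\rho_\sigma=\Pr[x\ne x^\circ\mid\sigma],\qquad S=\rho^{-1/a}\le50s,\qquad\tau=S/\mathrm e.$$

**Lemma 6.** (i) If $\tau>1$, then $\rho_\tau\le\mathrm e^{-a}$ and $\mathcal K$ contains the centered ball of radius $\tau$. Moreover, for every closed convex $\mathcal K'\supseteq\mathcal K$ and $k\ge1$,

$$\Pr[\tau g/k\notin\mathcal K']\le\mathrm e^{-a(k^2-1)/2}\Pr[\tau g\notin\mathcal K'].$$

(ii) For any value of $\tau$, $\ \mathbf E[(\sigma/S)^{a/2}\sqrt{\rho_\sigma}]\le\mathrm e^a\rho$.

*Proof.* (i) Here $\rho<1/2$. Since $z$ is symmetric, separation shows that $0\in\mathcal K$. Thus $\rho_\sigma$ is nondecreasing in $\sigma$, and $\rho\ge\tau^{-a}\rho_\tau$ gives $\rho_\tau\le\mathrm e^{-a}$.

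Let $Q$ be the standard normal tail, and write $\Pr[\tau g\notin\mathcal K']=Q(b)$. We may assume this probability is positive. Since $Q(\sqrt a)\ge\mathrm e^{-a}$ for $a\ge8$, we have $b\ge\sqrt a$. By separation, $\mathcal K'/\tau$ contains the centered ball of radius $b$. By convexity, $k\mathcal K'/\tau$ then contains the $(k-1)b$-neighborhood of $\mathcal K'/\tau$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighborhood of a set of measure $1-Q(b)$ has measure at least $1-Q(b+r)$. Hence $\Pr[\tau g/k\notin\mathcal K']\le Q(kb)$, which is the inequality of Landau and Shepp (1970). Finally, $Q(kb)\le\mathrm e^{-(k^2-1)b^2/2}Q(b)$ because $Q(y)\mathrm e^{y^2/2}$ is decreasing.

(ii) The substitution $\sigma=\tau/k$ turns $(\sigma/S)^{a/2}a\sigma^{-a-1}d\sigma$ into $\mathrm e^{a/2}\rho\,ak^{a/2-1}dk$. For $k\le1$, use $\rho_\sigma\le1$. Values $k>1$ occur only if $\tau>1$, and then (i) gives $\sqrt{\rho_\sigma}\le\mathrm e^{-ak^2/4}\le k^{-a}$. Each range contributes at most $2\mathrm e^{a/2}\rho$, and $4\le\mathrm e^{a/2}$. ∎

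**Lemma 7.** Let $q_0=\mathbf 1/(2d)\in\mathrm{conv}(\mathcal X)$, and let $q^*=(1-1/T)x^*+q_0/T$ for some $x^*\in\mathcal X$. For admissible weights,

$$\Psi(\theta)\ge\langle\theta,q^*\rangle+\frac{|\theta|}{6dT},\qquad\Psi(0)\le2+A\log(dK).$$

If $\alpha'\ge\alpha$ coordinatewise, then $\psi'(M)-\psi(M)\le(A'-A)\log(K\|M^{-1}\|)$ for every invertible $M$.

*Proof.* Since $\mathcal X$ contains $0,\mathbf e_1,\dots,\mathbf e_d$,

$$h(y)\ge\frac1d\sum_i\max\{y_i,0\}\ge\langle y,q_0\rangle+\frac{|y|}{2d}.$$

By convexity and symmetry, $\mathbf E|\theta+Mz|\ge\max\{|\theta|,\sqrt{2/\pi}\,\|M\|\}$. Using also $A\le d\bar\alpha$, we obtain

$$\Phi(\theta,M)\ge\langle\theta,q_0\rangle+\frac{|\theta|+\|M\|}{6d},\qquad\psi(M)\ge A\log\frac K{\|M\|}\ge-\frac{\|M\|}{6dT}. \tag{8}$$

Average the first inequality, with weight $1/T$, against $\Phi(\theta,M)\ge\langle\theta,x^*\rangle$. Adding the second inequality proves the lower bound on $\Psi$. For the upper bound, take $M=I/d$ and use $\mathbf E|z_1|\le1$.

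For the last claim, note that $F_r\subseteq F'_r$. The ratio $\det(MM^\top|_{F'_r})/\det(MM^\top|_{F_r})$ is the determinant of a Schur complement whose eigenvalues are at least $\|M^{-1}\|^{-2}$. Take logarithms and integrate over $r$. ∎

## Appendix C. Proofs for Section 3

Let $f(y)=h(\theta+My)$, so that $\nabla f(z)=M^\top x$ almost surely. The matrix

$$G:=\mathbf E[zx^\top]M=\mathbf E[\sigma^2\mathsf H_\sigma(0)]$$

is symmetric and positive semidefinite.

### C.1 Proof of Lemma 1

By (8), the objective is at least $\|M\|/(12d)-|\theta|$. It also diverges when a diagonal entry of a bounded adapted matrix tends to zero. So an adapted minimizer exists, and comparison with $M=I$ bounds its norm by $T^{O(1)}$. Its first-order condition in the eigenbasis gives $D_{ii}/M_{ii}=\mathbf E[x_iz_i]\le2\sqrt d$.

The minimizer therefore lies in a known box of adapted matrices, with entries bounded by $T^{O(1)}$ and diagonal entries at least $1/(2\sqrt d)$. On this box the objective is convex. One oracle call gives an unbiased subgradient with second moment $T^{O(1)}$. After $k$ steps, averaged projected stochastic subgradient descent has expected error $T^{O(1)}/\sqrt k$ (Nemirovski et al., 2009). By Markov's inequality, polynomially many steps give error at most a prescribed $\varepsilon'$ with probability $1-\varepsilon$.

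Suppose this happens. For symmetric $W$ with $\|W\|\le1$, let $\varphi(\eta)$ be the objective at $M(I+\eta W)^{1/2}$, for $|\eta|\le1/2$. By (2),

$$\varphi'(0)=\tfrac12\operatorname{tr}((G-D)W).$$

Also $|\varphi''|\le T^{O(1)}$. For the penalty this follows from (2). For $\Phi$, differentiate the $N(0,I+\eta W)$ density twice. This multiplies it by at most $\mathrm{poly}(d)(1+|y|^4)$ in absolute value, while $|f(\sigma y)|\le T^{O(1)}(1+\sigma|y|)$.

Since $\varphi(\pm\sqrt{\varepsilon'})\ge\varphi(0)-\varepsilon'$, we get $\|G-D\|\le T^{O(1)}\sqrt{\varepsilon'}$. Choosing $\varepsilon'=\varepsilon^2T^{-O(1)}$ proves (3).

Under (3) we have $G\succeq I$. Therefore $\|M^{-1}\|=\|G^{-1}\mathbf E[zx^\top]\|\le2\sqrt d$. ∎

### C.2 Proof of Lemma 3

Fix $e$ and put $v_\sigma=\min_i\Pr[x(e)=i\mid\sigma]$. Then $v_\sigma\le\rho_\sigma$ and $\mathbf Ev_\sigma\le w(e)$. Given $\sigma$, the entropy of $x(e)$ is at most $2v_\sigma\log(1/v_\sigma)\le av_\sigma^{1-2/a}$. Hölder's inequality and Lemma 6(ii) give

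$$\mathbf E\big[(\sigma/S)^2v_\sigma^{1-2/a}\big]\le\Big(\mathbf E\big[(\sigma/S)^{a/2}\sqrt{v_\sigma}\big]\Big)^{4/a}(\mathbf Ev_\sigma)^{1-4/a}\le\mathrm e^4\rho^{4/a}w(e)^{1-4/a}\le\mathrm e^8w(e).$$

The last step uses $\rho\le d^2w(e)$ and $d^{8/a}\le\mathrm e^4$. For every $J$ allowed in Lemma 2, it follows that

$$\mathbf E|(I-\Pi_r)Y|^2\le2\mathrm e^8aS^2\sum_{e\in J}w(e).$$

Minimize over $J$ and integrate using (1) to obtain the first claim.

For the second claim, condition on $\sigma$. Let $\iota$ be minus the logarithm of the probability of the realized $x$. By (4), $|Y|^2\le2\sigma^2\iota$.

A decision is determined by $d$ of its elements, so $\log|\mathcal X|\le\min\{L,d\}\log(d+1)$. Also $\Pr[\iota>\log|\mathcal X|+k]\le\mathrm e^{-k}$. Hence the $L^{a/2}$ norm of $2\iota$ is at most $2\log|\mathcal X|+a\le2\Gamma$. We claim that

$$\mathbf E[(2\iota)^{a/4}\mid\sigma]\le3\sqrt{\rho_\sigma}\,(2\Gamma)^{a/4}.$$

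If $\rho_\sigma>1/4$, this follows from the norm bound. Otherwise, the event $x\ne x^\circ$ contributes at most $\sqrt{\rho_\sigma}(2\Gamma)^{a/4}$ by Cauchy–Schwarz. On the event $x=x^\circ$ we have $2\iota\le4\rho_\sigma\le1$, which contributes at most $2\sqrt{\rho_\sigma}$.

Lemma 6(ii) now gives $\mathbf E|Y|^{a/2}\le3\rho(\mathrm e^2S\sqrt{2\Gamma})^{a/2}$, and $50\sqrt2\,\mathrm e^2<600$. ∎

### C.3 Proof of Lemma 4

By (2),

$$\psi(M')-\psi(M)=-\frac12\int_0^\infty\log\big(1-|\Pi_ru|^2/s^2\big)\,dr\le\frac{u^\top Du}{s^2}.$$

It remains to average over $\sigma$ the remainder

$$\mathbf E_g\Big[f\big(u+\sigma(I-uu^\top/s^2)^{1/2}g\big)-f(\sigma g)-\langle\nabla f(\sigma g),u\rangle\Big].$$

*Scales $\sigma\ge s$.* Increase the covariance in the first term to $\sigma^2I-uu^\top$. Then apply Lemma 5 to $f(\sigma\,\cdot)$ and $u/\sigma$. The remainder is at most $3u^\top\mathsf H_\sigma(0)u$. Since $G\preceq2D$, these scales contribute at most $3u^\top Gu/s^2\le6u^\top Du/s^2$.

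*Scales $\sigma<s$.* These occur only if $s=S/50>1$, and then $\tau\ge18s$. Subtract from $f$ the affine function corresponding to $x^\circ$. This changes neither $G$ nor the remainder. Now $f\ge0$, and by Lemma 6(i), $f$ vanishes on the centered ball of radius $\tau$.

Convexity gives $\mathbf Ef(z)\le\operatorname{tr}G\le2A$. Since $\mathbf E_gf(\sigma g)$ is nondecreasing in $\sigma$, we get $\mathbf Ef(\tau g)\le2A\tau^a$. Apply Lemma 6(i) to the sublevel sets of $f$ and integrate over the levels. With $k=\tau/\sigma\ge18$, this gives

$$\mathbf E_gf(4\sigma g)\le2A\tau^a\,\mathrm e^{-a(k^2/16-1)/2}\le2A\tau^a\mathrm e^{-a}k^{-2a}.$$

For $|v|\le s/2$ we have $f(2v)=0$. Two uses of convexity then give

$$\sigma^2\operatorname{tr}\mathsf H_\sigma(v)=\mathbf E_g\langle\nabla f(v+\sigma g),\sigma g\rangle\le\mathbf E_gf(v+2\sigma g)\le\tfrac12\mathbf E_gf(4\sigma g).$$

Integrating against the density $a\sigma^{-a-1}$ yields

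$$\mathbf E\Big[\mathbb I[\sigma<s]\sup_{|v|\le s/2}\operatorname{tr}\mathsf H_\sigma(v)\Big]\le\frac{A\mathrm e^{-a}}{\tau^2}\int_{18}^\infty ak^{1-a}\,dk\le\frac\lambda{s^2},$$

because $A\le2d^2\lambda$ and $\mathrm e^a=\mathrm e^8d^2$. Increase the covariance to $\sigma^2I$ and apply Taylor's theorem. These scales contribute at most $\lambda|u|^2/(2s^2)\le u^\top Du/(2s^2)$.

The three contributions sum to at most $8u^\top Du/s^2$. ∎

## Appendix D. Regret analysis

Let $T'$ be the number of rounds completed before halting. Let $q_t$ be the mean of the perturbed leader in round $t$, and define $Z_t$ by (6) from $\alpha_t$ and $w_t$. For $r\ge\lambda_t$, the set $J$ in (6) must be nonempty. Hence

$$Z_t\ge\gamma_t\ge T^{-O(1)}. \tag{9}$$

### D.1 The estimator program has a good solution

In round $t$, put $R=s_t\lambda_t/8$ and $Y^\flat=Y\,\mathbb I[|Y|\le R]$. Write $\bar x=(1,x)\in\mathbb R^{d+1}$. Let $\mathcal G_t$ be the event that (3) holds and that the sample averages of the following are within $\varepsilon$ of their expectations:

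- $\mathbb I[x=y]$ for each $y\in\mathcal X$, each $x(e)$, and the vector $x$;
- $Y^\flat\bar x^\top$ and $Y^{\flat\top}D_t^{-1}Y^\flat$, for each of the at most $n+1$ possible values of $\rho_t$.

These variables are bounded by $T^{O(1)}$, and $|\mathcal X|\le2^d$. By Lemma 1, Hoeffding's inequality and a union bound, $\mathcal G_t$ fails with conditional probability at most $2\varepsilon$. On $\mathcal G_t$, the pair $(\rho_t,w_t)$ satisfies (5), since $\varepsilon\le1/(Td^2)$.

**Lemma 8.** On $\mathcal G_t$, Step 4 succeeds and its solution satisfies $\sum_jp_ju_j^\top D_tu_j\lesssim as_t^2Z_t$.

*Proof.* Drop the subscript $t$. By (9), it suffices to construct a point of this value that satisfies the equalities and has $|u_j|\le s/4$.

Put $\chi=4800\sqrt\Gamma/\lambda\le\mathrm e^{-14}$. Since $a\ge8$, we have $\chi^{a/2}\le\chi^2\mathrm e^{-14a/4}=\chi^2\mathrm e^{-28}d^{-7}$. Lemma 3 and $\Gamma\le10d^2$ give

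$$\mathbf E|Y-Y^\flat|\le R^{1-a/2}\,\mathbf E|Y|^{a/2}\le3\rho R\chi^{a/2}\le\frac{\rho s}{100d^5\lambda}.$$

Define the $d\times(d+1)$ residual matrix

$$\Xi=(0,\ M^{-1})-\frac1n\sum_{j\le n}D^{-1}Y_j^\flat(\bar x^j)^\top.$$

We have $\mathbf E[Y\bar x^\top]=(0,\ GM^{-1})$ and $|\bar x|\le3\sqrt d$. On $\mathcal G_t$, for large $C_1$, it follows that

$$\|\Xi\|\le\frac{3\sqrt d}\lambda\,\mathbf E|Y-Y^\flat|+3\sqrt d\,\varepsilon\le\frac{\rho s}{25d^{9/2}\lambda^2}.$$

The appended decisions correct this residual. Let $\kappa(0)=(1,-1,\dots,-1)$ and $\kappa(\mathbf e_i)=(0,\mathbf e_i)$. Then $\sum_y\kappa(y)\bar y^\top=I_{d+1}$, where the sum runs over the appended decisions. Set

$$u_j=\frac{D^{-1}Y_j^\flat}{1-\gamma}\quad(j\le n),\qquad u_j=\frac{d+1}\gamma\,\Xi\,\kappa(x^j)\quad(j>n).$$

Then $\sum_jp_ju_j(\bar x^j)^\top=(0,\ M^{-1})$, which is both equalities in (7).

For $j\le n$, we have $|u_j|\le2R/\lambda=s/4$. By Lemma 3, these indices contribute at most $2(\mathbf E[Y^\top D^{-1}Y]+\varepsilon)\lesssim as^2Z$ to the objective.

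For $j>n$,

$$|u_j|\le\frac{(d+1)^{3/2}\|\Xi\|}\gamma\le\frac s{8d\lambda}\le\frac s{4\|D\|}.$$

These indices contribute at most $\gamma s^2\le s^2Z$. ∎

### D.2 Summing the stability terms

The next lemma allows the algorithm to compete with an identifying set that it does not know.

**Lemma 9.** On every run, $a\sum_{t\le T'}Z_t\le2A_{T'+1}\log T$.

*Proof.* Build a basis from the vectors $b_e$ greedily, in increasing order of $\alpha_{T'+1}(e)$. Its weights $\nu_1,\dots,\nu_d$ are the eigenvalues of $D_{T'+1}$.

Fix $r$ and let $E_t=\{e:\alpha_t(e)\le r\}$. These sets decrease with $t$. The greedy elements of weight at most $r$ form a basis $J_{T'+1}$ for the vectors in $E_{T'+1}$. Going backward in time, extend it to nested bases $J_{T'+1}\subseteq J_{T'}\subseteq\dots\subseteq J_1$ of the sets $E_t$. Then $J_t$ is allowed in (6) in round $t$.

Put $\beta=a/\log T$. Since $\beta w_t(e)\le\alpha_0^2$, the weight update gives

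$$\beta\sum_{t\le T':\,e\in E_t}w_t(e)\le\min\{r,\alpha_{T'+1}(e)\}^2.$$

Also $|J_1\setminus J_{T'+1}|\le\#\{i:\nu_i>r\}$. Therefore

$$\beta\sum_{t\le T'}\sum_{e\in J_t}w_t(e)\le\sum_{i=1}^d\min\{r,\nu_i\}^2.$$

Divide by $r^2$ and integrate, using $\int_0^\infty\min\{r,\nu\}^2r^{-2}\,dr=2\nu$. ∎

### D.3 Proof of Theorem 1

The running time follows from Lemma 1 and the description of Step 4. For the regret, fix $x^*$ and let $q^*$ be as in Lemma 7.

The event $\{t\le T'\}$, the vectors $q_t$ and $\ell_t$, and the event $\mathcal G_t$ are determined before $j_t$ is drawn. The equalities in (7) make the conditional mean of $\hat\ell_t$ exactly $\ell_t$.

Let $\mathcal G$ be the event that $\mathcal G_t$ holds in every round in which $M_t$ is computed. It fails with probability at most $2T\varepsilon$. Both sides of (10) and (11) below are always bounded by $T^{O(1)}$, with an exponent independent of $C_1$, because $|\hat\ell_t|\le\|M_t\|s_t/2$. So the failure of $\mathcal G$ contributes $O(1)$ to their expectations.

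On $\mathcal G$, apply Lemma 4 with $u=-c_tu_{j_t}$. The resulting $M'$ has $\|M'^{-1}\|\le3\sqrt d$. By (3) and the last part of Lemma 7,

$$\Psi_{t+1}(\theta_{t+1})\le\Psi_t(\theta_t)+\varepsilon-\langle\hat\ell_t,q_t\rangle+\frac{8\,u_{j_t}^\top D_tu_{j_t}}{s_t^2}+(A_{t+1}-A_t)\log(3\sqrt dK).$$

Sum over $t$, and use the other two parts of Lemma 7 together with $K\le T^{O(1)}$:

$$\sum_{t\le T'}\langle\hat\ell_t,q_t-q^*\rangle+\frac{|\theta_{T'+1}|}{6dT}\lesssim A_{T'+1}\log T+\sum_{t\le T'}\frac{u_{j_t}^\top D_tu_{j_t}}{s_t^2}. \tag{10}$$

By Lemma 8, on $\mathcal G$ the algorithm can halt only in Step 1. Hence $T-T'\le|\theta_{T'+1}|/(6dT)$. Let $\tilde q_t=\sum_jp_jx^j$ be the mean of the distribution actually played. On $\mathcal G$ we have $\langle\ell_t,\tilde q_t-q_t\rangle\le\gamma_t+\sqrt d\,\varepsilon$. Also $\langle\ell_t,q^*-x^*\rangle\le1/T$. Thus

$$\sum_{t\le T'}\langle\ell_t,\tilde q_t-x^*\rangle+(T-T')\le2+\sum_{t\le T'}\gamma_t+\sum_{t\le T'}\langle\ell_t,q_t-q^*\rangle+\frac{|\theta_{T'+1}|}{6dT}. \tag{11}$$

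The expectation of the left side of (11) is at least $\mathrm{Reg}_T(x^*)$. Take expectations in (10) and (11), and apply unbiasedness, Lemma 8, (9) and Lemma 9. This gives

$$\mathrm{Reg}_T(x^*)\lesssim\mathbf E\Big[A_{T'+1}\log T+a\sum_{t\le T'}Z_t\Big]\lesssim\log T\cdot\mathbf EA_{T'+1}. \tag{12}$$

It remains to bound $A_{T'+1}$. We may assume $|B|=d$. At most one decision agrees on $B$ with the coordinatewise majority of $\hat\mu_t$. A union bound therefore gives $\rho_t\le1/T+\sum_{e\in B}\hat v_t(e)$. By (1) and the weight update,

$$\begin{aligned}
A_{T'+1}&\le d\alpha_0+\sqrt{\frac a{\log T}}\Bigg(\sum_{e\in B}\sqrt{\sum_{t\le T'}\hat v_t(e)}+\sqrt{\sum_{t\le T'}\rho_t}\Bigg)\\
&\le d\alpha_0+\sqrt{\frac a{\log T}}\Bigg(1+2\sum_{e\in B}\sqrt{\sum_{t\le T'}\hat v_t(e)}\Bigg).
\end{aligned}$$

Finally, $\hat v_t(e)\le\hat\mu_t(x(e)\ne y(e))$ and $\gamma_t\le1/2$, so $\mathbf E\sum_{t\le T'}\hat v_t(e)\le2\,\mathbf EN_T(e;y)$. Substituting in (12) and using Jensen's inequality proves the theorem. ∎

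### D.4 Proof of Corollary 1

Take $y=0$ and $|B|=d$. Since $\sum_eN_T(e;0)\le LT$, Cauchy–Schwarz bounds the sum in Theorem 1 by $\sqrt{dLT\log(2d)\log T}$. This dominates $V$ when $T\ge d\log T$. Otherwise, $\mathrm{Reg}_T\le T\le\sqrt{dT\log T}$.

In the self-bounding regime, take $y=x^*$. Cauchy–Schwarz and Definition 1 give

$$\mathrm{Reg}_T(x^*)\lesssim\sqrt{U\sum_{e\in B}\Delta(e)\,\mathbf EN_T(e;x^*)}+V\le\sqrt{U(\mathrm{Reg}_T(x^*)+C)}+V.$$

Solving this inequality gives the claim. ∎

## Appendix E. Gaps and the lower bound

This appendix uses the original coordinates $\mathbb R^E$.

**Proof of Corollary 2.** It suffices to show that every $x\in\mathcal X$ satisfies

$$\langle\ell^*,x-x^*\rangle\ge\sum_{e\in B}\Delta(e)\,\mathbb I[x(e)\ne x^*(e)].$$

(a) At most $2L$ coordinates differ, and each has $\bar\Delta(e)\le\langle\ell^*,x-x^*\rangle$.

(b) By the exchange theorem of Brualdi (1969), there is a bijection $\pi:x\setminus x^*\to x^*\setminus x$ such that every $x^*+e-\pi(e)$ is a basis. Hence

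$$\ell^*(e)-\ell^*(\pi(e))\ge\tfrac12\big(\bar\Delta(e)+\bar\Delta(\pi(e))\big).$$

Sum this over $e\in x\setminus x^*$.

(c) The nonbasic variables determine the basic ones, so $B$ is identifying. With reduced costs $\tilde\ell$,

$$\langle\ell^*,x-x^*\rangle=\sum_{e\in B}\tilde\ell(e)(x(e)-x^*(e)).$$

Optimality of the basis makes each summand equal to $|\tilde\ell(e)|\,\mathbb I[x(e)\ne x^*(e)]$. ∎

**Proof of Theorem 2.** We use the change of measure that Ito et al. (2025) apply to paths. Fix a nonconstant element $e$, and put $\delta=\bar\Delta(e)\le1/4$ and $N=N_T(e;x^*)$.

Define a second instance by lowering the mean of every $x$ with $x(e)\ne x^*(e)$ by $5\delta/4$. The new mean is linear in $x$ because all bases have the same size, and it lies in $[1/16,5/8]$. In this instance, every $x$ with $x(e)=x^*(e)$ has gap at least $\delta/4$.

Let $P$ and $P'$ be the laws of the history in the two instances. The assumed regret bound gives

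$$P(N>T/2)+P'(N\le T/2)=O(T^{-1/4}),$$

with a constant depending on the instances. By the Bretagnolle–Huber inequality, the left side is at least $\frac12\exp(-D_{\mathrm{KL}}(P\|P'))$. By the chain rule, $D_{\mathrm{KL}}(P\|P')\lesssim\delta^2\,\mathbf EN$. Hence

$$\liminf_{T\to\infty}\frac{\mathbf EN_T(e;x^*)}{\log T}\gtrsim\frac1{\bar\Delta(e)^2}.$$

The proof of Corollary 2(b) gives $\mathrm{Reg}_T\ge\frac12\sum_e\bar\Delta(e)\,\mathbf EN_T(e;x^*)$, which completes the proof. ∎
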